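# A DIRECT PROOF OF ASYMPTOTIC UNBIASEDNESS FOR BIAS-COMPENSATED DIFFUSION LMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Abdolee, Champagne and Sayed on diffusion least-mean-square (LMS) estimation with noisy regressors. For temporally independent regressors with positive-definite covariances, and independent white regressor noise of known variance, the theorem gives a step-size range in which their algorithm is asymptotically unbiased. The existing proof builds a network-wide random error recursion and then relies on a stability result for block matrices. We prove the theorem over the same range from one expectation identity and one application of the triangle inequality at a single node. The underlying contraction is known, and our contribution is a shorter, self-contained route from the data model to the conclusion.

***Index Terms***— diffusion adaptation, bias-compensated LMS, convergence in the mean, noisy regressor.

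## 1 Introduction

An LMS filter that observes its regressors through additive noise converges, on average, to the wrong vector. Abdolee, Champagne and Sayed [1] proposed a diffusion strategy that corrects this error over a network. Their main result, Theorem 1 of [1], states that the bias vanishes asymptotically if each node keeps its step-size below a locally defined bound.

The argument in [1] reduces the theorem to the stability of a block matrix and refers to [2] for that step. The journal version [3] also leaves the step to the literature. The standard way to complete it [2, 4] uses the block maximum norm, a tool from the study of parallel iterations [5] that Takahashi, Yamada and Sayed applied to diffusion LMS [6]. Tu and Sayed [7] use a block row-sum norm instead, and Chen and Sayed [8] show that the noise-free diffusion map is a contraction. These are the closest arguments that we know. All of them rest on the idea that adaptation shrinks errors while averaging cannot enlarge the largest one, and we take this idea from them.

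These treatments first stack the nodes into a single system, which is useful for mean-square analysis. We show that the theorem on the mean needs neither this construction nor the lemmas that accompany it. We take expectations before forming any error variable, so that the noise disappears within a single filter, and we then bound the bias of one node by those of its neighbors. The whole proof consists of identity (3) and Section 4.1.

*Notation:* Random quantities are set in boldface. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean vector norm, $I_M$ for the $M\times M$ identity, and $\lambda_{\max}(\cdot)$ for the largest eigenvalue of a Hermitian matrix.

## 2 Stand-Alone LMS Filtering

The effect of bias compensation can be read from a single observation,

$$\mathbf d=\mathbf u w^o+\mathbf v,\qquad \mathbf z=\mathbf u+\mathbf n \tag{1}$$

where $w^o\in\mathbb C^{M\times1}$ is unknown. The row vectors $\mathbf u,\mathbf n$ and the scalar $\mathbf v$ are independent, with zero means and finite second moments. Let $\mathrm E\,\mathbf u^*\mathbf u=R_u$ and $\mathrm E\,\mathbf n^*\mathbf n=\sigma_n^2I_M$. Since all cross terms have zero mean,

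$$\mathrm E\,\mathbf z^*\mathbf d=R_uw^o,\qquad \mathrm E\,\mathbf z^*\mathbf z=R_u+\sigma_n^2I_M. \tag{2}$$

Hence, if an estimate $\mathbf w$ has finite mean and is independent of $\mathbf z$, the compensated update direction satisfies

$$\begin{aligned}
\mathrm E\big[\mathbf z^*(\mathbf d-\mathbf z\mathbf w)+\sigma_n^2\mathbf w\big]
&=R_uw^o-(R_u+\sigma_n^2I_M)\,\mathrm E\mathbf w+\sigma_n^2\,\mathrm E\mathbf w\\
&=R_u(w^o-\mathrm E\mathbf w).
\end{aligned} \tag{3}$$

The expectation exists because $\mathbf z^*\mathbf d$ is a product of square-integrable factors and $(\mathbf z^*\mathbf z)\mathbf w$ is a product of independent integrable factors.

## 3 Bias-Compensated Diffusion LMS

We now recall the setting of [1]. At time $i\ge1$, node $k\in\{1,\dots,N\}$ observes

$$\mathbf d_k(i)=\mathbf u_{k,i}w^o+\mathbf v_k(i),\qquad \mathbf z_{k,i}=\mathbf u_{k,i}+\mathbf n_{k,i}. \tag{4}$$

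We use the following assumptions.

* **(A1)** The variables $\mathbf u_{k,i}$, $\mathbf n_{k,i}$ and $\mathbf v_k(i)$ have zero means and finite second moments, with $\mathrm E\,\mathbf u_{k,i}^*\mathbf u_{k,i}=R_{u,k}>0$ and $\mathrm E\,\mathbf n_{k,i}^*\mathbf n_{k,i}=\sigma_{n,k}^2I_M$. The variances $\sigma_{n,k}^2$ are known.
* **(A2)** The three families $\{\mathbf u_{k,i}\}$, $\{\mathbf n_{k,i}\}$ and $\{\mathbf v_k(i)\}$ are mutually independent. Each of the first two is independent across time and space.
* **(A3)** The initial estimates $\mathbf w_{k,0}$ are deterministic or, more generally, have finite means and are independent of the three families.

Independence is meant jointly, as it must be in the passage from (21) to (22) in [1]. That paper also takes the network to be connected, the regressors identically distributed in time, the regressor noise Gaussian and the output noise white. Theorem 1 below does not need these further conditions.

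Let $\mathcal N_k$ be the neighborhood of node $k$, including $k$ itself. The algorithm uses deterministic nonnegative weights $A=[a_{\ell,k}]$ and $C=[c_{\ell,k}]$, which vanish for $\ell\notin\mathcal N_k$ and satisfy

$$\sum_{\ell}a_{\ell,k}=1\ \text{ for all }k,\qquad \sum_{k}c_{\ell,k}=1\ \text{ for all }\ell. \tag{5}$$

**Algorithm 1** Bias-compensated diffusion LMS [1]

$$\boldsymbol\psi_{k,i}=\mathbf w_{k,i-1}+\mu_k\sum_{\ell\in\mathcal N_k}c_{\ell,k}\Big[\mathbf z_{\ell,i}^*\big(\mathbf d_\ell(i)-\mathbf z_{\ell,i}\mathbf w_{k,i-1}\big)+\sigma_{n,\ell}^2\mathbf w_{k,i-1}\Big] \tag{6}$$

$$\mathbf w_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell,k}\boldsymbol\psi_{\ell,i} \tag{7}$$

The *bias* of node $k$ is $b_{k,i}=w^o-\mathrm E\,\mathbf w_{k,i}$. The algorithm is *asymptotically unbiased* if $b_{k,i}\to0$ for every $k$.

## 4 Performance Analysis

We first prove the theorem of [1]. We then treat separately the degenerate case in which its step-size bound is undefined.

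### 4.1 Convergence in the Mean

Suppose that every node satisfies condition (24) of [1]:

$$0<\mu_k<\frac{2}{\lambda_{\max}(R_k)},\qquad R_k=\sum_{\ell\in\mathcal N_k}c_{\ell,k}R_{u,\ell}. \tag{8}$$

For the quotient to be defined, some $c_{\ell,k}$ must be positive, and so $R_k>0$. The Hermitian matrix $I_M-\mu_kR_k$ therefore has all its eigenvalues in $(-1,1)$. Let $\gamma_k$ be the largest of their moduli, and let $\gamma=\max_k\gamma_k<1$. Expanding any vector $x$ in an orthonormal eigenbasis gives

$$\|(I_M-\mu_kR_k)x\|\le\gamma_k\|x\|. \tag{9}$$

The estimate $\mathbf w_{k,i-1}$ depends only on the initial estimates and on data prior to time $i$, so it is independent of each $\mathbf z_{\ell,i}$. Applying (3) to each bracket in (6) shows, by induction on $i$, that all estimates have finite means and that

$$w^o-\mathrm E\,\boldsymbol\psi_{k,i}=(I_M-\mu_kR_k)\,b_{k,i-1}. \tag{10}$$

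The weights in (7) are nonnegative and add up to one. By (10), the triangle inequality and (9),

$$\begin{aligned}
\|b_{k,i}\|&=\Big\|\sum_{\ell}a_{\ell,k}(I_M-\mu_\ell R_\ell)\,b_{\ell,i-1}\Big\|\\
&\le\sum_{\ell}a_{\ell,k}\,\gamma_\ell\,\|b_{\ell,i-1}\|\ \le\ \gamma\max_\ell\|b_{\ell,i-1}\|.
\end{aligned} \tag{11}$$

Thus each iteration multiplies the largest bias norm by at most $\gamma<1$. This proves the following statement. ∎

**Theorem 1** ([1, Theorem 1]). *Let the data (4) and the initial estimates satisfy (A1)–(A3), and let the nonnegative weights satisfy (5). If the bound in (8) is defined and holds at every node, then Algorithm 1 is asymptotically unbiased. More precisely, for all $k$ and $i$,*

$$\|w^o-\mathrm E\,\mathbf w_{k,i}\|\le\gamma^{\,i}\max_\ell\|w^o-\mathrm E\,\mathbf w_{\ell,0}\|,\qquad \gamma<1. \tag{12}$$

### 4.2 Nodes That Do Not Adapt

Condition (5) allows a column of $C$ to vanish, although this cannot happen for the doubly stochastic Metropolis matrix chosen in [1]. In that case $R_k=0$, and one might read the bound in (8) as $+\infty$. Inequality (11) settles this reading as well.

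Call node $k$ *active* if $R_k\ne0$, and assume (8) at the active nodes. Say that $k$ *hears* $\ell$ if there is a chain $k=k_0,k_1,\dots,k_p=\ell$ with $p\ge1$ and all $a_{k_{j+1},k_j}>0$.

Relations (9)–(11) remain valid with $\gamma_k=1$ at the inactive nodes and $\gamma\le1$. Hence the numbers $s_k=\limsup_i\|b_{k,i}\|$ are finite, and

$$s_k\le\sum_\ell a_{\ell,k}\,\gamma_\ell\,s_\ell. \tag{13}$$

Suppose that $s=\max_\ell s_\ell$ is positive and is attained at $k$. Then (13) forces $\gamma_\ell=1$ and $s_\ell=s$ whenever $a_{\ell,k}>0$. Repeating this along chains shows that $k$ hears no active node.

Conversely, suppose that some node $k$ hears no active node, and start all nodes at the same vector $w\neq w^o$. The nodes heard by $k$ do not adapt and average only among themselves. They remain at $w$, and so does $k$. We have proved the following. ∎

**Proposition 1.** *Assume (A1)–(A3), nonnegative weights satisfying (5), and (8) at every active node. Then Algorithm 1 is asymptotically unbiased for every initialization if and only if every node hears an active node.*

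The sufficiency part is the counterpart, for Algorithm 1, of Tu and Sayed's result on informed agents [7, Theorem 1]. By (5), at least one node is active. The condition therefore holds on a connected network in which $A$ gives every neighbor a positive weight, as rule (10) of [1] does.

## 5 Comparison and Examples

The earlier arguments involve the following steps.

* **The argument of [1], completed by [2].** Equations (11)–(23) of [1] split the random error into three terms, stack the nodes using Kronecker products, and then take expectations. To bound the spectral radius of the resulting $MN\times MN$ matrix, one introduces the induced block maximum norm. Two lemmas then evaluate this norm, one for extended stochastic matrices and one for block-diagonal Hermitian matrices.
* **The argument of [7].** This is written for noise-free regressors and $C=I_N$, and it becomes short when all nodes adapt. It still uses the stacked recursion, the verification that the block row-sum expression is a matrix norm, and the passage from norm to spectral radius to convergence.
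* **The argument of [8].** This avoids the spectral radius. It introduces stacked combination, gradient and power operators, and derives the contraction from a lemma on their properties. Its step-size condition, as stated, becomes $\mu_k<2/\sum_\ell c_{\ell,k}\lambda_{\max}(R_{u,\ell})$, which can be more restrictive than (8).

In the present proof, (3) replaces the random error recursion, and (11) replaces the network-level lemmas. No matrix larger than $M\times M$ is analyzed, and the only spectral fact used is (9), which is already needed for a single filter. Inequality (11) is the block maximum norm contraction written at one node, so the simplification comes from removing steps and not from a new stability principle.

Two examples show why the proof takes this form. First, the shorter route loses nothing among bounds that hold for every $A$. Take $A=I_N$ and a node with $\gamma_k=\gamma$. Let its initial bias be an eigenvector of $I_M-\mu_kR_k$ whose eigenvalue has modulus $\gamma$, and let the other initial biases be zero. Then (12) is an equality at that node for all $i$.

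Second, the maximum in (11) cannot be replaced by the usual sum of squares. Take $N=2$, $M=1$, $\mu_kR_k=0.1$ and $a_{1,1}=a_{1,2}=1$. One iteration maps the biases $(1,0)$ to $(0.9,0.9)$. Their sum of squares grows from $1$ to $1.62$, while their maximum falls to $0.9$.

## 6 Conclusion

Under the data model and step-size condition of [1], the asymptotic unbiasedness of bias-compensated diffusion LMS follows from two observations. The compensated update has the same mean as an update with clean regressors, and a convex combination of contracted biases is no longer than $\gamma$ times the largest previous bias. The argument uses only second moments and gives a geometric rate. It concerns the mean alone and does not address the mean-square expressions of [1].
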